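# On the Role of Odd Cycles in Optimal Routing and Content Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much extra storage a placement of whole files needs in order to match the average delay of a fractional placement, in a network of caches with a back-end server. Dehghan et al. conjectured that, under constant back-end delay, none is needed if the user-cache graph has no cycle of length $4k+2$. We show that this condition characterizes a different property: it holds if and only if a bounded number of spare slots per cache suffices for all delays, demands and capacities. For such graphs, with $M$ caches of capacity at most $C$, the worst-case number of spare slots is, up to an additive constant, of order
$$\min\Big\{C,\ \sqrt{C\ln(2+M/C)},\ \sqrt M\Big\}.$$
A randomized polynomial-time algorithm attains this bound, whether the back-end path has constant delay or is an M/M/1 queue. The lower bound holds on trees. Improving the order is NP-hard both for fixed $C$ and as a function of $M$ alone. On general graphs, the problem stays NP-hard with any number of spare slots polynomial in $M$. Finally, for networks in which every cache has a user attached only to it, we characterize when no spare slot is needed under constant back-end delay. On those networks, congestion costs at most one slot per cache.

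## I. Introduction

When a user can reach several caches, the best content for one cache depends on what the others hold. The resulting placement problem is NP-hard. It becomes a linear program if caches may hold fractions of files, and fractional placements can be realized by coding each file [2]. The gap between the two problems therefore measures both the quality of the relaxation and the benefit of such coding.

Dehghan et al. [1] asked which feature of a network creates this gap. In their model, a request goes either to a cache or over an uncached path to a back-end server. That path is either congestion-insensitive (the *CI-model*) or congestion-sensitive (the *CS-model*). For the CI-model, they proved that the relaxation is exact with two caches. The gaps they observed came from cycles of length $4k+2$ in the user-cache graph. We call these *odd cycles*, since they contain an odd number of caches. They conjectured that without odd cycles the relaxation is exact and the problem is solvable in polynomial time.

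Taken literally, the conjecture is too strong. We show that it nevertheless identifies the right class of graphs once the gap is measured in storage. We ask how many *spare slots* each cache needs so that whole files achieve the delay of the relaxation. We make no metric assumption on delays, and each user may have her own file popularities. Write
$$\varphi(C,M)=\min\Big\{C,\ \sqrt{C\ln(2+M/C)},\ \sqrt M\Big\}.$$

Our results are the following.

- A user-cache graph admits a bound on spare slots that is valid for all delays, demands and capacities if and only if it has no odd cycle (Corollary 1).
- Without odd cycles, any fractional solution can be rounded in expected polynomial time, with no increase in delay, using $O(\varphi(C,M))$ spare slots. This holds in both models (Theorem 5). Some trees need $\Omega(\varphi(C,M))-1$ spare slots (Theorem 6).
- Without odd cycles, reaching the optimal delay is NP-hard with $c\sqrt M$ spare slots for some constant $c>0$, and with $C-2$ spare slots for each fixed $C\ge2$ (Theorem 7). On general graphs it is NP-hard with any polynomial in $M$ (Theorem 1).
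- Suppose every cache has a user attached only to it. In the CI-model, the relaxation is exact for all demands and capacities if and only if the network is a *forest of hierarchies* (Theorems 2 and 3). On these networks, one spare slot suffices in the CS-model (Theorem 4).

Sections II and III give the model and the formulation. Sections IV and V treat the CI-model and the CS-model. Section VI presents the rounding algorithms, and Section VII proves matching lower bounds. Section VIII discusses earlier work, and Section IX concludes.

## II. Network Model

We use the model of [1]. There are $M$ caches, a set of users, and $K$ files of unit size. A bipartite graph $G$ joins each user to the caches she can access. Cache $m$ has an integer capacity $0\le C_m\le K$. User $i$ requests file $j$ at rate $r_{ij}\ge0$, and $\lambda=\sum_{i,j}r_{ij}$. A user adjacent to exactly one cache is a *local user* of that cache.

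A hit at cache $m$ costs user $i$ a delay $d^h_{im}\ge0$. A miss at that cache costs more, and $d_i^{\rm miss}$ denotes her smallest miss delay. The uncached path has access delay $d_i^b$. In the CS-model, this path also contains a shared M/M/1 queue with service rate $\mu$. In the CI-model we assume, as in [1], that $d^h_{im}<d^b_i<d_i^{\rm miss}$.

A *network* consists of $G$ and the delays. An *instance* also specifies the files, rates, capacities and, in the CS-model, $\mu$.

## III. Problem Formulation

A *relaxed solution* consists of a placement and a routing. The placement $x\in[0,1]^{K\times M}$ satisfies $\sum_jx_{jm}\le C_m$. The routing splits the requests of user $i$ for file $j$ into hit fractions $p_{ijm}\le x_{jm}$ at adjacent caches, a miss fraction $p^{\rm miss}_{ij}$, and an uncached fraction $p^b_{ij}$. Define
$$\text{cost}=\sum_{i,j}r_{ij}\Big(\sum_mp_{ijm}d^h_{im}+p^{\rm miss}_{ij}d^{\rm miss}_i+p^b_{ij}d^b_i\Big),\qquad \text{load}=\sum_{i,j}r_{ij}p^b_{ij}.$$
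The average delay $D$ satisfies $\lambda D=\text{cost}$ in the CI-model. In the CS-model we require $\text{load}<\mu$, and
$$\lambda D=\text{cost}+\frac{\text{load}}{\mu-\text{load}}.$$

A solution is *integral* if $x$ is binary. Minimizing $D$ over integral solutions is the problem of [1], since a request counted as a miss is only served faster if the file happens to be present. The relaxed problem is a linear program in the CI-model. In the CS-model it is a convex program, solvable to any accuracy.

**Definition 1.** We say that *$s$ spare slots suffice* for an instance if, for every relaxed solution, some integral solution with capacities $C_m+s$ has no larger delay.

For $y\in\mathbb R^M$ and a set $R$ of caches, write $y(R)=\sum_{m\in R}y_m$. Let $x_j$ be the row of $x$ for file $j$.

**Definition 2.** The *reach sets* of user $i$ are the nonempty sets $\{m: m\text{ is adjacent to }i,\ d^h_{im}\le t\}$. We also count every single cache as a reach set. The *traces* on a set $S$ of caches are the sets $R\cap S$, where $R$ is a reach set. A network is *balanced* if no set of $k\ge3$ caches, with $k$ odd, can be numbered so that $\{1,2\},\{2,3\},\dots,\{k,1\}$ are all traces on it.

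If $G$ has no odd cycle, the network is balanced for all delays. Indeed, the reach sets of one user are nested, so these $k$ traces would come from distinct users and give a cycle of length $2k$. Networks on a line whose reach sets are intervals are also balanced.

The next lemma lets us round placements without tracking routes.

**Lemma 1.** *Fix a relaxed solution and a file $j$. Let $X$ be a random set of caches with*
$$\Pr[X\cap R\neq\emptyset]\ge\min\{1,x_j(R)\}\tag{1}$$
*for every reach set $R$. One can assign to each set $Y$ of caches a routing for file $j$, feasible when $j$ is stored on $Y$, such that:*

*(a) the routing is an affine function of the indicators $\mathbf 1[Y\cap R\ne\emptyset]$;*

*(b) for $Y=X$, its expected load equals the relaxed load of file $j$, and its expected cost is at most the relaxed cost of file $j$.*

*Proof.* Fix a user. Let her distinct hit delays be $t_1<t_2<\cdots$, with reach sets $R_1\subset R_2\subset\cdots$, and let $h$ be her total hit fraction for file $j$. Put $\pi_0=0$ and $\pi_a=\Pr[X\cap R_a\ne\emptyset]$. If $R_a$ is the first of these sets that meets $Y$, serve the fraction
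$$\frac{\min\{h,\pi_a\}-\min\{h,\pi_{a-1}\}}{\pi_a-\pi_{a-1}}$$
as hits at delay $t_a$, with $0/0=0$. Divide all other requests between misses and the uncached path in the relaxed proportions. If $h=1$, send them over the uncached path.

The indicator that $R_a$ is first is a difference of two indicators, which proves (a). The expected fraction of hits with delay at most $t_a$ is $\min\{h,\pi_a\}$. By (1), this is at least the relaxed fraction, and it equals $h$ for the last index. This proves (b). ∎

We use two further observations. First, define the *cell* of file $j$ by
$$P_j=\{y\in[0,1]^M:\ y(R)\ge1\text{ if }x_j(R)\ge1,\quad y(R)\le1\text{ if }x_j(R)<1\},$$
where $R$ ranges over reach sets. Each function $\min\{1,y(R)\}$ is affine on $P_j$. So if $x_j$ is the mean of a random binary point of $P_j$, then (1) holds. The cost and load given by Lemma 1 then extend to affine functions on $P_j$.

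Second, several integral solutions can be *merged*: store the union of their placements and take a convex combination of their routings. Cost and load are the same convex combination.

## IV. Congestion-Insensitive Uncached Path

### A. Hardness of the General Case

Unless stated otherwise, the constructions in Theorems 1, 6 and 7 use hit delay 0, uncached delay 1 and miss delay 2. A solution then has delay zero exactly when every request is a hit. These theorems therefore hold in both models.

**Theorem 1.** *(a) If $G$ has a cycle through an odd number $\ell$ of caches, then for every $C$ some instance on $G$ with all capacities $C$ needs at least $C/\ell$ spare slots.*

*(b) For every polynomial $p$, it is NP-hard to distinguish instances that have an integral solution of delay zero from instances that have none even with $p(M)$ spare slots.*

*Proof.* (a) Give edges outside the cycle hit delay $1/2$. Let the users of the cycle request the same $2C$ files. Storing half of every file in every cache gives delay zero. An integral solution of delay zero needs at least $(\ell+1)/2$ copies of each file on the cycle. Hence $C(\ell+1)\le\ell(C+s)$.

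(b) Take a Vertex Cover instance with $M$ vertices and bound $k<M$. Let $t=Mp(M)+1$. Each vertex becomes a cache of capacity $t$. Each edge becomes a user adjacent to its two ends, and these users request the same $t$ files. One more user, adjacent to all caches, requests $(M-k)t$ other files.

A cover of size $k$ gives delay zero. Conversely, in a solution of delay zero with $p(M)$ spare slots, the $t$ common files have at most $kt+Mp(M)<(k+1)t$ copies in total. One of them is stored on a cover of size at most $k$. ∎

### B. Special Case: Forests of Hierarchies

A family of sets is *laminar* if any two members are nested or disjoint.

**Definition 3.** A *block* is an inclusion-maximal reach set. A network is a *forest of hierarchies* if

1. the reach sets contained in each block form a laminar family;
2. the incidence graph of blocks and caches is a forest;
3. each cache lies in at most two blocks.

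This class contains all networks with two caches and all networks with laminar reach sets. It also contains every tree in which each cache has at most two users that are not local.

**Lemma 2.** *In a forest of hierarchies, there is a linear bijection $y\mapsto\delta$ from $\mathbb R^M$ to some $\mathbb R^J$, integral in both directions, and a laminar family of sets $J_R\subseteq J$ such that $y(R)=\pm\delta(J_R)$ for every reach set $R$. The sign depends only on $R$.*

*Proof.* Root each component of the incidence forest at a block. Each cache then has one parent block and at most one child block. Let $J$ consist of the childless caches and the non-root blocks, so that $|J|=M$. Let $J_m$ be the set of members of $J$ in the subtree rooted at cache $m$.

Give root blocks the sign $\varepsilon_B=1$, and alternate signs from each block to the next one below it. Define $\delta_m=\varepsilon_By_m$ for a childless cache $m$ with parent $B$. Define $\delta_B=-\varepsilon_By(B)$ for a non-root block $B$.

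We claim that $\delta(J_m)=\varepsilon_By_m$ whenever $m$ has parent $B$. This is immediate if $m$ is childless. If $m$ has child $B'$, induction gives
$$\delta(J_m)=-\varepsilon_{B'}y(B')+\varepsilon_{B'}\big(y(B')-y_m\big)=\varepsilon_By_m .$$
Hence the map is a bijection and is integral in both directions.

Let $R$ be a reach set in block $B$. If $R$ does not contain the parent cache of $B$, put $J_R=\bigcup_{m\in R}J_m$. Then $\delta(J_R)=\varepsilon_By(R)$. Otherwise put $J_R=\{B\}\cup\bigcup_{m\in B\setminus R}J_m$. Then $\delta(J_R)=-\varepsilon_By(R)$.

Within $B$, the sets of the first kind are laminar and those of the second kind form a chain. If $R$ is of the first kind and $R'$ of the second, then $R\subset R'$ or $R\cap R'=\emptyset$. Accordingly, $J_R\cap J_{R'}=\emptyset$ or $J_R\subset J_{R'}$. Sets from lower blocks lie inside a single $J_m$, and sets from unrelated blocks are disjoint. The whole family is therefore laminar. ∎

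**Proposition 1** ([9, Ch. 41]). *The incidence matrix of the union of two laminar families is totally unimodular.*

**Theorem 2.** *In the CI-model, a forest of hierarchies needs no spare slot. An optimal integral solution can be found in polynomial time.*

*Proof.* Given a relaxed solution, raise entries of $x$ until every cache is full. Let
$$Q=\Big\{y\in\prod_jP_j:\ \sum_jy_{jm}=C_m\text{ for all }m\Big\}.$$
Apply Lemma 2 to each file. The cell constraints become integer bounds on sums over one laminar family. The capacity equations become equations fixing $\sum_j\delta_{jk}$ to an integer for each $k\in J$, which form a second laminar family. By Proposition 1, $Q$ is integral.

Thus $x$ is a mean of binary points of $Q$. Apply Lemma 1 and take a vertex of $Q$ of minimum cost. ∎

### C. Obstructions to Exactness

**Theorem 3.** *Consider the CI-model on a network in which every cache has a local user.*

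*(a) If the network is not a forest of hierarchies, some instance on it needs a spare slot.*

*(b) If the network is not balanced, there is a $c>0$ such that, for every $t$, some instance on it with capacities at most $t$ needs at least $ct$ spare slots.*

*Proof.* We first show how to make a prescribed placement optimal. Let $x$ have integer column sums $C_m$, and consider the equations
$$y_{jm}=x_{jm}\ \text{ if }x_{jm}\in\{0,1\},\qquad y_j(R)=1\ \text{ if }x_j(R)=1,\tag{2}$$
$$\sum_jy_{jm}=C_m.\tag{3}$$

Let every user request every file at rate 1. Under the best routing, placing file $j$ according to $y_j$ reduces the cost by $\sum_R\gamma_R\min\{1,y_j(R)\}$. Here $\gamma_R>0$ for every reach set: it is a sum of gaps between consecutive delays of users, with $d_i^b$ as the last delay.

Set $\theta_{jR}=1,\frac12,0$ according as $x_j(R)$ is less than, equal to, or greater than 1. Set $\sigma_{jm}=1$ if $x_{jm}=1$, $\sigma_{jm}=-1$ if $x_{jm}=0$, and $\sigma_{jm}=0$ otherwise. Define
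$$f_j(y_j)=\sum_R\gamma_R\big(\min\{1,y_j(R)\}-\theta_{jR}\,y_j(R)\big)+\sum_m\sigma_{jm}y_{jm}.$$
The point $x_j$ maximizes every term over $[0,1]^M$, and every maximizer of $f_j$ satisfies (2).

Raising the rates of local users adds any nonnegative linear function to the saving. So, for a large constant $\Pi$, we can make the total saving equal to
$$\sum_jf_j(y_j)+\Pi\sum_{j,m}y_{jm}.\tag{4}$$
Then $x$ is optimal, and every optimal placement satisfies (2) and (3).

(a) We show that one of the following patterns of traces occurs.

- *Fan:* $\{1,2\},\{1,3\},\{1,2,3\}$. This arises if condition 1 of Definition 3 fails.
- *Overlap:* $\{1,2,3\},\{1,2,4\}$. This arises if two blocks share two caches.
- *Cycle:* $\{1,2\},\dots,\{k,1\}$ with $k\ge3$. If no two blocks share two caches and condition 2 fails, a shortest cycle of the incidence graph gives this pattern.
- *Claw:* $\{1,2\},\{1,3\},\{1,4\}$. This arises if no two blocks share two caches and condition 3 fails.

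For each pattern, create files that have value $1/2$ on the supports listed below and 0 elsewhere. For each cache that lies in an odd number of supports, add a filler file with value $1/2$ at that cache only. All column sums are now integers.

Let $y$ satisfy (2) and (3). On each listed support, the two-element traces form a connected graph, and by (2) the deviation $y_j-x_j$ alternates in sign along its edges. Let $a,b,c$ be the deviations of the listed files at their first listed caches. Equation (3), at the caches in exactly two supports, gives the last column. For an odd cycle, alternation alone gives it.

| Pattern | Supports | Equations |
|---|---|---|
| Fan | $\{1,2,3\},\{2,3\}$ | $b-a=a+b=0$ |
| Overlap | $\{1,3,4\},\{2,3\},\{2,4\}$ | $b+c=a+b=a+c=0$ |
| Cycle, $k$ odd | $\{1,\dots,k\}$ | $a=-a$ |
| Cycle, $k$ even | $\{1,2\},\{2,3\},\{3,\dots,k,1\}$ | $a+c=b-a=c-b=0$ |
| Claw | $\{1,2,3\},\{1,3,4\},\{1,2,4\}$ | $a+c=a+b=b+c=0$ |

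In every row all deviations vanish, and (3) then fixes the filler files. The fractional placement $x$ is therefore the unique optimum.

(b) Take $t$ copies of each file in the odd-cycle row, including the fillers, and multiply the capacities by $t$. No binary vector satisfies (2) for the main file. Each of its copies thus loses at least some fixed $\eta>0$ in (4). With $s$ spare slots, the last term of (4) gains at most $\Pi Ms$. Hence $s\ge t\eta/(\Pi M)$. ∎

## V. Congestion-Sensitive Uncached Path

With congestion, the problem is NP-hard even for one cache [1]. A small case of that reduction shows that exactness also fails. Take one cache of capacity 1 and two users who request different files at rates 1 and 3. Let the hit delays be 1, the uncached delays 4 and $4/3$, the miss delays 100, and $\mu=4$. Storing half of each file gives $\lambda D=7$. The best integral solution gives $22/3$.

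A single spare slot removes this difficulty on every forest of hierarchies, whatever its size.

**Theorem 4.** *On a forest of hierarchies, any rational relaxed solution can be converted in polynomial time into an integral solution with the same load and no larger cost, using one spare slot per cache. One spare slot suffices in the CS-model.*

*Proof.* See Appendix A. ∎

Here and below, rationality is needed only for the running time.

## VI. Rounding Algorithms

**Theorem 5.** *Let all capacities be at most $C\ge1$. Put $n=\min\{C,M\}$ and $L=\ln(2+M/n)$. Any rational relaxed solution can be converted in expected polynomial time into an integral solution with the same load and no larger cost, using*

*(a) $O(\sqrt{nL}+L)$ spare slots if the network is balanced;*

*(b) $O(\varphi(C,M))$ spare slots if $G$ has no odd cycle.*

### A. Balanced Networks

**Proposition 2** ([10], [11]). *Let $A$ be a 0/1 matrix with no square submatrix of odd order that has exactly two ones in each row and column. Impose $a\cdot y\le1$ or $a\cdot y\ge1$ for each row $a$, together with $0\le y\le1$. The resulting polytope is integral.*

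In a balanced network, every cell is therefore integral. Write each $x_j$ as a convex combination of at most $M+1$ binary points of $P_j$. Call these points the *options* of file $j$. Option $o$ has a weight $z_o$, a set $X_o$ of caches, and a routing from Lemma 1.

The *usage* of cache $m$ is $u_m(z)=\sum_{o:\,m\in X_o}z_o$. An option is *alive* if $0<z_o<1$. A change of weights is *admissible* if it moves only alive options, stays in $[0,1]$, and preserves the total weight of each file, the cost and the load. A file with an alive option has at least two.

**Lemma 3.** *Suppose that $\sum_{o:\,m\in X_o}z_o(1-z_o)\le V$ for every cache $m$, where $V>0$. Let $k\ge1$ be an integer and put $\Lambda=\ln(2+M/k)$. In expected polynomial time, one can find an admissible change that leaves at most $12k$ options alive and raises each usage by $O(\sqrt{V\Lambda}+\Lambda)$.*

*Proof.* See Appendix B. ∎

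Let $k_t=\lceil n/2^t\rceil$, and let $T$ be the first $t\ge0$ with $k_t\le L+t$.

**Algorithm 1.**

1. Move to a vertex of the polytope of weights with the same file totals, usages, cost and load.
2. If $C<M$, apply Lemma 3 with $V=k=C$.
3. For $t=1,\dots,T$, apply Lemma 3 with $V=12k_{t-1}$ and $k=k_t$.
4. For each file, merge its options of positive weight.

*Proof of Theorem 5(a).* If $a$ options are alive after Step 1, counting equations gives $a\le a/2+M+2$. After Step 2, at most $12n$ options are alive, and each usage has risen by $O(\sqrt{nL}+L)$.

For $1\le t\le T$ we have $k_{t-1}>L+t-1>1$. Hence $L+t\le2k_{t-1}$ and $k_{t-1}\le4n/2^t$. Also $\ln(2+M/k_t)\le L+t$. Step 3 therefore raises each usage by
$$O\Big(\sum_{t\ge1}\sqrt{n2^{-t}(L+t)}\Big)=O(\sqrt{nL}).$$
At most $6k_T$ files still have alive options, and merging each adds at most one slot per cache. Finally, $k_T\le\sqrt{k_T(L+T)}=O(\sqrt{nL})$. ∎

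### B. Small Caches

When $C<L$, the absence of odd cycles gives a bound that does not depend on $M$.

**Proposition 3** ([12]). *Every simple graph of minimum degree at least 3 has two cycles whose lengths differ by one or two.*

**Lemma 4.** *If $G$ has no odd cycle, the conversion in Theorem 5 can be done in polynomial time with $15C$ spare slots.*

*Proof.* In a bipartite graph, the two lengths in Proposition 3 differ by two, so one of them is $2\bmod4$. Every subgraph of $G$ thus has a vertex of degree at most 2. By removing such vertices in turn, orient $G$ with all outdegrees at most 2. Let $I_i$ be the set of caches that point to user $i$. She has at most two other caches.

We fill the caches in two ways.

- Each cache $m$ draws at most $4C$ files, including file $j$ with probability $\min\{1,4x_{jm}\}$.
- For each user $i$ and file $j$, choose $y_{jm}\le2x_{jm}$ for $m\in I_i$ greedily, in order of increasing hit delay, stopping if the total reaches 1. For this user, $y$ lies in the integral polytope given by $y\ge0$, $\sum_my_{jm}\le1$ and $\sum_jy_{jm}\le2C$. Draw an integral point with mean $y$ and store the corresponding copies.

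Each cache points to at most two users, so it receives at most $8C$ files.

Consider a reach set $R$ of user $i$. Write $x_j(R)=\alpha+\beta+\gamma$, where $\gamma=x_j(R\cap I_i)$ and $\alpha,\beta$ come from her other caches. File $j$ is stored in $R$ with probability at least
$$\min\{1,\max\{4\alpha,4\beta,2\gamma\}\}\ge\min\{1,x_j(R)\}.$$
So (1) holds. Use one uniform random number for all draws, so that there are polynomially many outcomes, and route each outcome by Lemma 1.

Now minimize expected cost over distributions on these outcomes, subject to the required expected load. This linear program has two equations, so it has an optimum supported on two outcomes. Merging them uses at most $16C$ slots per cache. ∎

*Proof of Theorem 5(b).* If $C\ge L$, part (a) gives $O(\varphi)$. If $C<L$, then $n=C$ and $C\le\sqrt{CL}=O(\sqrt M)$. Hence $C=O(\varphi)$, and Lemma 4 applies. ∎

### C. Consequences

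Theorems 1(a) and 5(b) give the corrected form of the conjecture.

**Corollary 1.** *In either model, there is a number of spare slots that suffices for every instance on $G$ if and only if $G$ has no odd cycle.*

For fixed delays, Theorems 2, 3 and 5(a) classify the CI-model on every network in which each cache has a local user.

| Network | Spare slots needed in the worst case |
|---|---|
| Forest of hierarchies | none |
| Any other balanced network | between 1 and $O(\sqrt M)$ |
| Not balanced | grows at least linearly with the capacity |

Theorem 5 also gives a guarantee when no extra storage is available.

**Corollary 2.** *Suppose that $G$ has no odd cycle, all capacities equal $C$, and some routing with empty caches has finite delay $D_0$. In either model, a relaxed solution of delay $D\le D_0$ can be converted into an integral solution with capacities $C$ and delay $D'$ satisfying*
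$$D_0-D'\ge\big(1-O(\varphi(C,M)/C)\big)(D_0-D).$$

*Proof.* Let $s$ be an integer bound from Theorem 5(b). We may assume $s<C$. Mix the relaxed solution and the empty solution with weights $1-s/C$ and $s/C$. The result fits capacities $C-s$, and delay is convex. Round it with $s$ spare slots. ∎

## VII. Worst-Case Performance

Given subsets $A_1,\dots,A_{M-1}$ of an even number $q$ of files, define a tree instance as follows. A central cache has capacity $q/2$. User $i$ requests the files in $A_i$. She is adjacent to the center and to her own cache, which has capacity $\lceil|A_i|/2\rceil$. Storing halves of files gives relaxed delay zero.

Consider an integral solution of delay zero with $s$ spare slots. Put $\chi(j)=-1$ if the center stores file $j$, and $\chi(j)=1$ otherwise. The capacity constraints give
$$\chi([q])\ge-2s,\qquad \chi(A_i)\le2s+1\quad\text{for all }i.\tag{5}$$

**Theorem 6.** *There is a $c>0$ such that, for all $C,M\ge1$, some tree instance with $M$ caches and capacities at most $C$ needs at least $c\,\varphi(C,M)-1$ spare slots.*

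*Proof.* Taking $c$ small, we may assume $M\ge100$. Put
$$q=2\min\{C,\lfloor M/100\rfloor\},\qquad t=\Big\lfloor\min\Big\{\frac q8,\ \frac14\sqrt{q\ln\frac{M}{16q}}\Big\}\Big\rfloor .$$
The minimum inside the floor is $\Omega(\varphi)$.

Let $Z$ be binomial with parameters $q$ and $1/2$. For even $q$ and integers $0\le t\le q/8$, we have $\Pr[Z\ge q/2+t]\ge\frac1{15}e^{-16t^2/q}$ [13, Prop. 7.3.2]. For our choice of $t$, this is at least $q/(M-1)$.

Choose the sets $A_i$ independently and uniformly. For fixed $\chi$, the value $\chi(A_i)$ is distributed as $\chi([q])/2+Z-q/2$. The probability that $\chi(A_i)<\chi([q])/2+t$ for all $i$ is thus at most $e^{-q}$.

There are $2^q$ choices of $\chi$. So for some family of sets, every $\chi$ has an index $i$ with $\chi(A_i)\ge\chi([q])/2+t$. By (5), $s\ge(t-1)/3$. ∎

Theorem 6 compares against the relaxation. At both ends of its range, the same barrier holds for polynomial-time algorithms compared against the integral optimum. The *discrepancy* of a set system is the minimum of $\max_A|\chi(A)|$ over all $\pm1$ colorings $\chi$.

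**Proposition 4** ([14]). *For $O(v)$ sets on $v$ elements, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt v)$.*

**Proposition 5** ([15]). *Fix $g\ge1$. Given sets of size $2g+1$ with discrepancy 1, it is NP-hard to find a 2-coloring in which no set is monochromatic.*

**Theorem 7.** *Given an instance that has an integral solution of delay zero, finding an integral solution of delay zero is NP-hard*

*(a) with $c\sqrt M$ spare slots, for some constant $c>0$, even if $G$ is a tree;*

*(b) with $C-2$ spare slots, for each fixed $C\ge2$, even if all capacities equal $C$ and $G$ has no odd cycle.*

*Proof.* (a) Take a set system from Proposition 4 and add $v$ new elements. Build the tree instance with $q=2v$, using the given sets and their complements in $[q]$. Then $M=O(v)$.

A coloring of discrepancy zero extends to one with $\chi([q])=0$, which gives delay zero. Conversely, applying (5) to a set $A$ and to its complement gives $|\chi(A)|\le4s+1$.

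(b) Put $g=C-1$. For each set $A$ in Proposition 5, create caches $A^+$ and $A^-$. For each ordered pair $(A,B)$, including $A=B$, create a user who is adjacent to $A^+$ and $B^-$ and requests $A\cap B$. The signs of caches alternate along every cycle, so there is no odd cycle.

Given a coloring of discrepancy 1, store the positive elements of $A$ in $A^+$ and the negative ones in $A^-$. This has delay zero.

Conversely, in a solution of delay zero, each file $j$ is stored in all caches $A^+$ with $j\in A$, or in all caches $A^-$ with $j\in A$. Color $j$ accordingly. A monochromatic set would occupy $2g+1$ slots in one cache, but only $C+(C-2)=2g$ are available. ∎

Since the optimum in these instances is zero, no finite approximation ratio for the delay is possible with these numbers of spare slots unless P = NP.

## VIII. Related Work

The model, the two-cache theorem and the conjecture are from [1]. Uncoded and coded placement in overlapping caches were formulated in [2]. Ganian, Mc Inerney and Tsigkari [3] showed that exact optimization remains hard under strong structural restrictions, including bounded treewidth and feedback edge number. Exact hardness on tree-like networks is therefore not new here. Theorem 7 shows how much extra storage such hardness withstands. Pintér and Stangl [4] proved that the hit-rate problem is fixed-parameter tractable in the number of caches. Constant-factor approximations are known for metric delays without congestion [5], [6].

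Flow methods were used for hierarchical placement by Korupolu, Plaxton and Rajaraman [7]. The case of a path is close to multi-stage selection with penalized variation, which is tractable [8]. For a single file, the link between odd cycles and integrality is classical, both for balanced matrices [10], [11] and for facility location [16]. Theorem 3 follows the idea behind the unimodularity theorem for markets with indivisible goods [17]. The rotation in Appendix A is the gasoline argument used by Berger et al. [18] for budgeted matching.

Once cells are known to be integral, a Shapley–Folkman argument [19] gives $O(M)$ spare slots. In the CI-model, independent rounding gives a bound of order $\sqrt{C\log M}+\log M$. The rate $\sqrt{n\log(M/n)}$ and its probabilistic lower bound come from discrepancy theory [20], [21]. The walk in Appendix B adapts ideas of Lovett and Meka [22], Bansal [23], and Bansal, Laddha and Vempala [24]. The construction in Theorem 7(b) adapts the connection between list coloring and hypergraph coloring in [25].

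We are not aware of an earlier characterization of the networks on which the multi-file relaxation is exact, or of earlier tight storage bounds for the conjectured class.

## IX. Conclusion

Odd cycles decide whether, on a given user-cache graph, the advantage of fractional placement is worth a bounded number of slots or a fraction of every cache. Without odd cycles, we determined the worst-case number of slots up to constants for all $C$ and $M$, in both delay models. Exactness is governed by the stricter condition of being a forest of hierarchies.

Two restrictions remain. The necessity of that condition is proved only when every cache has a local user. The NP-hardness results match the algorithm for fixed $C$ and as a function of $M$ alone; in the intermediate range, we prove tightness only against the relaxation.

## Appendix A: Proof of Theorem 4

Use the polytope $Q$ from Theorem 2, together with the affine cost and load functions on $\prod_jP_j$. Let $\ell$ be the relaxed load. Find a vertex $y$ of $Q\cap\{\text{load}=\ell\}$ of minimum cost. Its cost is at most the relaxed cost.

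If $y$ is a vertex of $Q$, we are done. Otherwise it lies in the interior of an edge of $Q$, whose endpoints $Y,Y'$ are binary and have different loads.

**Splitting the edge into moves.** For each file $j$, express $Y'_j-Y_j$ in the coordinates of Lemma 2. Add one coordinate, outside all the sets $J_R$, to make the entries sum to zero. View the entries as positive and negative unit tokens. Match opposite tokens as far as possible inside each set $J_R$, from smaller sets to larger ones, and then match the rest.

This writes $Y'-Y$ as a sum of *moves*. Each move affects one file and has the form $e_k-e_{k'}$, a difference of unit vectors. The tokens not matched inside $J_R$ all have the same sign. So all moves that change $y_j(R)$ change it in the same direction. Applying any subset of the moves to $Y$ keeps $y_j(R)$ between $Y_j(R)$ and $Y'_j(R)$, and therefore gives a binary point of $\prod_jP_j$.

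Regard a move as an arc from $k'$ to $k$. Since $Y$ and $Y'$ fill each cache equally, every vertex has equal indegree and outdegree. Take a directed cycle, and let $z$ be the total change of placement along it. Moves do not cancel, so $z\ne0$.

Both $Y+z$ and $Y'-z$ lie in $Q$, and their midpoint is the midpoint of the edge. Hence both lie on the edge. Since $Y+z$ is binary and differs from $Y$, it equals $Y'$.

Start anywhere on this cycle and apply its moves in order, obtaining $Y=Y^0,Y^1,\dots,Y^r=Y'$. Summed over files, the change from $Y$ to $Y^a$ telescopes to a single vector $e_k-e_{k'}$ or to zero. The number of files in cache $m$ changes by plus or minus the sum of this vector over $J_{\{m\}}$. Every $Y^a$ thus uses at most one spare slot per cache.

**Choosing where to start and stop.** Choose $\theta$ so that $F=\text{cost}+\theta\cdot\text{load}$ satisfies $F(Y)=F(Y')$. Then $F(y)=F(Y)$. The changes in $F$ caused by the moves sum to zero. Start the cycle just after a position where their partial sum is largest. With this start, $F(Y^a)\le F(Y)$ for every $a$.

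The value $\ell$ lies between the loads of $Y^0$ and $Y^r$. So some convex combination of consecutive points $Y^a,Y^{a+1}$ has load $\ell$. Its value of $F$ is at most $F(y)$, so its cost is at most that of $y$.

Merge these two solutions. They differ in only one file. At each cache, their union therefore equals one of the two contents, and it has at most $C_m+1$ files. ∎

## Appendix B: Proof of Lemma 3

Let $a_0$ be the initial number of alive options, and write $o\ni m$ for $m\in X_o$. Put
$$\eta=\min\Big\{\frac1{32},\sqrt{\frac\Lambda V}\Big\},\qquad \Delta=\frac{36\Lambda}{\eta},\qquad\gamma=\frac1{40a_0^3}.$$
We run a random walk $y$ that starts at $z$. Define
$$e_m(y)=u_m(y)-u_m(z)+32\eta\sum_{o\ni m}y_o(1-y_o),\qquad w_m=\exp(\eta e_m),\qquad\Phi=\sum_mw_m .$$
Initially $\Phi\le M\exp(32\eta^2V)\le M\exp(32\Lambda)$.

Cache $m$ becomes *frozen* when $u_m(y)\ge u_m(z)+\Delta$, and its usage is held fixed from then on. The walk succeeds when at most $12k$ options are alive. It fails if more than $k$ caches are frozen, or if it has not succeeded after $24a_0/\gamma^2$ steps.

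**Choosing a direction.** Suppose that $a>12k$ options are alive. Let $H$ be the space of directions on these options that preserve the file totals, cost, load and frozen usages. Then
$$\dim H\ge a-a/2-2-k\ge a/4.$$
Put $b_{mo}=1+32\eta(1-2y_o)$ if $o\ni m$, and $b_{mo}=0$ otherwise. Then $|b_{mo}|\le2$. Put $W_o=\sum_{m\in X_o}w_m$. The second derivative of $\Phi$ in direction $h$ is
$$\eta^2\Big(\sum_mw_m(b_m\cdot h)^2-64\sum_oW_oh_o^2\Big).\tag{6}$$

We claim that some nonzero $h\in H$ satisfies
$$\sum_mw_m(b_m\cdot h)^2\le16\sum_oW_oh_o^2.\tag{7}$$
If the right side vanishes for a nonzero $h\in H$, so does the left side. Otherwise, take a basis $h^1,h^2,\dots$ of $H$ that is orthonormal for the form $\sum_oW_oh_o^2$. Bessel's inequality gives
$$\sum_t\sum_mw_m(b_m\cdot h^t)^2\le\sum_mw_m\sum_{\text{alive }o\ni m}\frac4{W_o}\le4a.$$
There are at least $a/4$ basis vectors, so one of them satisfies (7).

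The gap between 16 and 64 allows finite precision. Round each $w_m$ within a factor $1.1$, and round each $b_{mo}$ toward zero within $1/a$. Find a vector satisfying (7) for the rounded data by diagonalizing a rational quadratic form on $H$. For the exact data, this vector satisfies (7) with 16 replaced by $1.1^2(4+1)^2<64$. We thus obtain a rational $h\in H$ of polynomial size for which (6) is nonpositive. Scale it so that $1/2\le\|h\|_2\le1$.

**Taking a step.** Let $\tau\le\gamma$ be the largest number for which both $y+\tau h$ and $y-\tau h$ have entries in $[0,1]$. Move to one of these two points uniformly at random.

A step with $\tau=\gamma$ raises the expectation of $\|y\|_2^2$ by at least $\gamma^2/4$. A shorter step removes an alive option with probability at least $1/2$. The expected number of steps is therefore at most $4a_0/\gamma^2+2a_0\le6a_0/\gamma^2$. By Markov's inequality, the step limit causes failure with probability at most $1/4$.

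**Counting frozen caches.** Along a step, $\eta e_m$ is quadratic. Its first derivative has absolute value at most $\sqrt{a_0}$, and its second at most 1. Hence the third derivative of $w_m$ has absolute value at most $4a_0^{3/2}w_m$, and $w_m$ changes by a factor of at most $3/2$.

The first-order change in $\Phi$ has mean zero, and (6) is nonpositive. By Taylor's theorem, one step multiplies the conditional expectation of $\Phi$ by at most $1+a_0^{3/2}\gamma^3$. At termination,
$$\mathbb E\,\Phi\le \exp(24a_0^{5/2}\gamma)\,M\exp(32\Lambda)\le2M\exp(32\Lambda).$$
A frozen cache has $w_m\ge\exp(36\Lambda)$. The expected number of frozen caches is thus at most $2M\exp(-4\Lambda)\le k/4$. More than $k$ are frozen with probability at most $1/4$.

The walk succeeds with probability at least $1/2$, and we restart it on failure. Every step is admissible. A usage can pass its freezing threshold only by a single step, which changes it by at most $\gamma\sqrt{a_0}\le1$. Each usage therefore rises by at most $\Delta+1=O(\sqrt{V\Lambda}+\Lambda)$. ∎
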